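# Mehrotra-type algorithms with rank-dependent iteration bounds for $P_*(\kappa)$ linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two feasible predictor-corrector algorithms are given for $P_*(\kappa)$ linear complementarity problems whose $n\times n$ matrix has rank $r\ge1$. Given $\kappa$ and a starting point in the wide neighborhood $\mathcal N_\infty^-(\gamma)$, they reach $x^Ts\le\epsilon$ in $\tilde O(\sqrt{1+\kappa}\,rL)$ and $\tilde O((1+\kappa)^{3/2}\sqrt r\,L)$ iterations, respectively. Here $L=\max\{1,\log((x^0)^Ts^0/\epsilon)\}$, and $\tilde O$ hides a fixed power of $\log((1+\kappa)nL/\gamma)$. The second order corrector is chosen by least squares, which takes logarithmically many linear systems of order $O(n)$ per iteration. A variant with a single Newton system per iteration needs $\tilde O((1+\kappa)^2\sqrt r\,L)$ iterations.

**Keywords:** interior-point algorithm, linear complementarity problems, Mehrotra-type algorithm, low rank, iteration complexity.

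## 1. Introduction

Mehrotra's algorithm [1] computes a predictor and a second order corrector from one coefficient matrix. Salahi, Peng and Terlaky [2] obtained a polynomial variant by adding a safeguard, and Salahi [3] replaced the safeguard by a logarithmic rule for the barrier parameter. Zhou, Zhang and Huang [4] carried this rule over to $P_*(\kappa)$ linear complementarity problems (LCPs). Their main theorem states the iteration bound $O((1+\kappa)nL)$, where $L$ is the logarithm of the required reduction of $x^Ts$.

The $P_*(\kappa)$ class and the bound $O((1+\kappa)\sqrt nL)$ are due to Kojima, Megiddo, Noma and Yoshise [5]. This bound was later attained in wide neighborhoods [6, 7]. E.-Nagy and Végh [8] replaced $\kappa$ by its best value under row scaling, at the cost of a larger polynomial factor. The best general bound in the literature known to us is that of Ma, Végh and Vladu [9],

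$$O\big(\min\{(1+\kappa)\sqrt n,\ \sqrt{1+\kappa}\,n^{9/8}\}\,L\big).\tag{1}$$

All these bounds grow polynomially with $n$. For linear optimization, Lee and Sidford [10] replaced $\sqrt n$ by the square root of the rank, up to logarithms; see also [11]. For a class of monotone LCPs, Gordon [12] used low rank structure to make each of $O(\sqrt nL)$ iterations cheaper.

In this paper we prove the bound

$$\tilde O\big(\min\{\sqrt{1+\kappa}\,r,\ (1+\kappa)^{3/2}\sqrt r\}\,L\big),\qquad r=\operatorname{rank}M.\tag{2}$$

As in [4], the input includes $\kappa$ and a point of $\mathcal N_\infty^-(\gamma)$. The hidden factor is a fixed power of $\log((1+\kappa)nL/\gamma)$, and (2) also bounds the number of linear systems solved. Apart from this factor, (2) improves the bound of [4] in both parameters. In the same sense it is below (1) whenever $r<\max\{\sqrt{(1+\kappa)n},\,n/(1+\kappa)\}$, and hence for every $\kappa$ when $r<n^{2/3}$. It does not improve (1) for matrices of full rank with small $\kappa$.

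The proof rests on two ideas. First, the corrector is chosen from a space of quadratic forms, and a fixed point argument shows that this space contains a corrector which outweighs the second order error. Second, the Newton coefficients of the large slacks are updated lazily, and this alone keeps $x^Ts$ within a factor $\tilde O(r)$ of the barrier parameter.

Several tools are borrowed. Leverage scores, mixed norms and steep proximity functions are used in [10, 11]. A log-determinant measures progress in Vaidya's method [13]. Lazy updating was introduced by Karmarkar [14] to save arithmetic. The determinant estimate that ends the proof of Lemma 3.4 is the argument of Cohen, Musco and Pachocki [15] for online leverage scores.

Section 2 describes the algorithms, and Section 3 proves their iteration bounds. Section 4 compares the bounds on an example, and Section 5 contains closing remarks.

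Products, quotients and functions of vectors are taken componentwise. The superscripts $0,j,k,l$ are iteration numbers, and $+$ marks the next iterate. The $i$th row of a matrix $W$, written as a column, is $W_i$. We also write

$$e=(1,\dots,1)^T,\qquad v=xs,\qquad u=\Delta x/x,\qquad w=\Delta s/s,$$
$$\mathcal F^0=\{(x,s)>0\mid s=Mx+q\},\qquad \mathcal N_\infty^-(\gamma)=\{(x,s)\in\mathcal F^0\mid v\ge\gamma (x^Ts/n)e\}.$$

## 2. The algorithms

Let $n\ge2$, $\kappa\geq0$ and $\gamma\in(0,1]$. We assume that $M\in\mathbb R^{n\times n}$ has rank $r\ge1$ and is a $P_*(\kappa)$ matrix, that is,

$$x^TMx\ge-4\kappa\sum_i\max\{0,x_i(Mx)_i\}\quad\text{for all }x\in\mathbb R^n.$$

The LCP asks for $(x,s)\ge0$ with $s=Mx+q$ and $xs=0$. Starting from $(x^0,s^0)\in\mathcal N_\infty^-(\gamma)$, we seek a point of $\mathcal F^0$ with $x^Ts\le\epsilon$.

Let the columns of $U\in\mathbb R^{n\times m}$ be a basis of the space spanned by $e$ and the columns of $M$. Then $m\le r+1$, and no row of $U$ is zero. Put $G(h)=U^T\operatorname{diag}(h)U$. With a sufficiently large absolute constant $\sigma$, define

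$$K=1+\kappa,\quad L=\max\Big\{1,\log\frac{(x^0)^Ts^0}{\epsilon}\Big\},\quad p=\Big\lceil\sigma\log_2\frac{KnL}{\gamma}\Big\rceil,$$
$$\lambda=\frac1{\sigma^3p^4},\qquad\zeta=\frac1{\sigma^2p^3\Lambda},\qquad\theta=\frac{\eta}{\sqrt{Kp^3m}},$$

where $\Lambda$ and $\eta$ are given in the table below.

Besides $(x,s)$, an iterate has a barrier parameter $\mu>0$, a vector $t>0$, and a positive definite $m\times m$ matrix $R$. Put $W=UR^{-1/2}$.

| | Algorithm 1 | Algorithm 2 |
|---|---|---|
| $\Lambda$ | $1$ | $\sigma^2Kp^3$ |
| $\eta$ | $\lambda/(\sigma\sqrt{pm})$ | $\zeta$ |
| weights $h$ | $x/(\mu s)$ | $x/(\mu(s+t))$ |
| $R$ and $t$ | $R$ is stored, $t_i=\lVert W_i\rVert$ | $t$ is stored, $R=G(h)$ |
| number $k_0$ of initial centering steps | $0$ | $\lceil4\theta^{-1}\log(2n/\gamma)\rceil$ |

In both cases $\theta\le\eta\le\zeta$. We set

$$H=W^T\operatorname{diag}(h)W,\qquad\tau_i=h_i\|W_i\|^2,\qquad a_i=\frac{\|W_i\|^2}{t_i^2},\qquad\rho_i=\frac{t_i}{\Lambda s_i},$$
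$$b_i=\frac{\mu}{\Lambda v_i}\exp\big(p(\rho_i^2-1)\big),\qquad g_i=1+2p\rho_i^2,\qquad\Phi=\sum_i(a_i^p+b_i^p).$$

The algorithms work in the neighborhood $\mathcal N$ defined by

$$(x,s)\in\mathcal F^0,\qquad H\preceq I,\qquad a\ge e/2,\qquad\Phi\le2^p.\tag{3}$$

Thus $a,b\le2e$ in $\mathcal N$. The bound on $b_i$ allows $v_i$ to be very small only if $s_i$ is large compared with $t_i/\Lambda$.

Let $J=\{i\mid b_i\ge1\}$. Put $\bar b_i=b_i^p$ for $i\in J$ and $\bar b_i=0$ otherwise, and let $\pi=g\bar b$. An index $i$ is called *passive* if $i\notin J$ and $s_i\ge t_i$. All other indices are *active*.

We also store a vector $\bar s$, initially $2s^0$. After every step, $\bar s_i$ is replaced by the nearest point of $[(1+1/p)s_i^+,\,2s_i^+]$. For passive $i$ we put

$$c_i=0,\qquad d_i=\frac{s_i}{\bar s_i-s_i}\in[1,p].\tag{4}$$

In Algorithm 1 we take $c_i=g_i$ and $d_i=0$ for active $i$, and we put $\xi=0$.

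In Algorithm 2 we have $H=I$. Define

$$Q_{ij}=\frac{h_j(W_i^TW_j)^2}{\|W_i\|^2},\qquad\psi=Q^Ta^p>0,\qquad N(z)=\max\Big\{\Big(\sum_i\tau_iz_i^2\Big)^{1/2},\ \frac{\|z\|_\infty}\Lambda\Big\}.$$

Let $N^*$ be the dual norm of $N$. For $z\ge0$, choose $z^\sharp\ge0$ with $N(z^\sharp)\le1$ and $z^Tz^\sharp=N^*(z)$. We take

$$c_i=\frac{\pi_i}{\psi_i+\bar b_i},\quad d_i=\frac{s_i}{s_i+t_i}\quad(i\text{ active}),\qquad\nu=\sigma p\eta,\quad\xi=\nu\pi^\sharp,\quad\beta=\frac\nu2(a^p)^\sharp.$$

For both algorithms let $\delta=c+d$. In iteration $k$ put $\theta_k=0$ if $k<k_0$ and $\theta_k=\theta$ otherwise, and let $f=c\xi-\theta_kd$. The search direction solves

$$M\Delta x=\Delta s,\qquad s\Delta x+\delta x\Delta s=xs\,(\alpha f+c\phi).\tag{5}$$

The second equation is $u+\delta w=\alpha f+c\phi$. The term $f$ gives the predictor, and $\alpha$ is its step size. The corrector is determined by a symmetric $m\times m$ matrix $Y$ through

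$$\phi_i=\frac{\lambda p}{g_i\Lambda^2s_i^2}\,W_i^TYW_i.$$

Write $\Delta s=Wy$, and put

$$\mathcal E=\frac1\mu\sum_iv_i\Big(\frac{u_i^2}{\delta_i}+\delta_iw_i^2\Big),\qquad T=I+\frac{\zeta^2}{\eta^2}H.$$

The vectors $u,w,y,\phi$ are linear in $(\alpha,Y)$. We choose $\alpha$, $Y$ and $\chi\in\{1,2,4,\dots,2^p\}$ as a solution of

$$\begin{aligned}\min\quad&\frac{\mathcal E}{\eta^2}+\frac{\|y\|^2}{\zeta^2}+\operatorname{tr}(TYTY)+\frac{\pi^T(w^2+\phi^2)}\chi\\ \text{s.t.}\quad&9\pi^T\phi\ge\sigma p^2(\chi-1),\qquad\alpha+\operatorname{tr}Y\ge1,\qquad0\le\alpha\le1.\end{aligned}\tag{6}$$

In Algorithm 2 we fix $\alpha=1$. The new point and barrier parameter are

$$(x^+,s^+)=(x+\Delta x,s+\Delta s),\qquad\mu^+=\begin{cases}\mu\exp(\theta/4),&k<k_0,\\ \mu\exp(-\alpha\theta/4),&k\ge k_0.\end{cases}\tag{7}$$

Algorithm 1 then puts $Z=\lambda Y/2$, $\lambda'=\lambda/(\sigma m)$ and

$$F=I-Z+2Z^2+\lambda'I+\frac{ZHZ}{\lambda'}+W^T\operatorname{diag}(|h^+-h|)W,\qquad R^+=R^{1/2}FR^{1/2}.\tag{8}$$

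With the notation $\ell_i(h)=U_i^TG(h)^{-1}U_i$, Algorithm 2 instead puts

$$\tilde t=t(e+\beta),\qquad\tilde h=\frac{x^+}{\mu^+(s^++\tilde t)},\qquad t_i^+=\min\Big\{\tilde t_i,\sqrt{\ell_i(\tilde h)}\Big\}.\tag{9}$$

**Algorithms 1 and 2**

> **Input:** $\kappa$, a point $(x^0,s^0)\in\mathcal N_\infty^-(\gamma)$, and $\epsilon>0$.
> **begin**
> Set $(x,s):=(x^0,s^0)$, $\bar s:=2s$, $\mu:=x^Ts\exp(-k_0\theta/4)$, $k:=0$.
> In Algorithm 1 set $R:=(2n/\gamma)G(h)$. In Algorithm 2 set $t:=\sqrt{2\ell(x/(\mu s))}$.
> **while** $x^Ts>\epsilon$ **do**
> &emsp;**Predictor step.** Compute $c,d,f$ and factorize the matrix of (5).
> &emsp;**Corrector step.** Solve (6) and take the step (7).
> &emsp;Apply (8) in Algorithm 1, or (9) in Algorithm 2.
> &emsp;Update $\bar s$ and set $k:=k+1$.
> **end**
> **end**

For each of the $p+1$ values of $\chi$, problem (6) is a least squares problem with four linear inequalities. Enumerating the binding constraints solves it by a bounded number of linear systems. Apart from the term $\operatorname{tr}(TYTY)$, the matrix $Y$ enters only through $\phi$ and $\operatorname{tr}Y$. The optimal $Y$ is therefore a linear combination of $T^{-2}$ and the $n$ matrices $T^{-1}W_iW_i^TT^{-1}$. Hence the corrector step needs $O(p)$ linear systems of order $O(\min\{n,r^2\})$. Given a rank factorization of $M$, an iteration costs $O(pn\min\{n,r^2\}^2)$ real operations. Cholesky factors may replace the matrix square roots.

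## 3. Complexity analysis

We first bound $x^Ts/\mu$, then estimate the search direction, and finally show that the iterates stay in $\mathcal N$.

In the proofs, $A\lesssim B$ means $A\le CB$. The constants $C$, and those in $O(\cdot)$ inside the lemmas, are absolute and do not depend on $\sigma$. We take $\sigma$ large compared with all of them. Since $p\ge\sigma$ and $2^p\ge(KnL/\gamma)^\sigma$, each of the finitely many polynomials in $K,n,L,1/\gamma,\sigma,p$ that occur below is then at most $2^{p/2}$.

The first lemma contains two standard estimates; see [5].

**Lemma 3.1.** (i) *For any $\delta>0$ and $z\in\mathbb R^n$, the system $M\Delta x=\Delta s$, $u+\delta w=z$ has a unique solution, and*
$$\sum_iv_i(u_i^2/\delta_i+\delta_iw_i^2)\le2K\sum_iv_iz_i^2/\delta_i.$$

(ii) *If $(x,s),(x',s')\in\mathcal F^0$, then $x^Ts'+x'^Ts\le4K(x^Ts+x'^Ts')$.*

**Proof.** (i) The left side equals $\sum_iv_iz_i^2/\delta_i-2\Delta x^T\Delta s$. Since $\Delta x_i\Delta s_i\le v_iz_i^2/(4\delta_i)$, we have $\Delta x^T\Delta s\ge-\kappa\sum_iv_iz_i^2/\delta_i$. The case $z=0$ shows that the system is nonsingular.

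(ii) Apply the $P_*(\kappa)$ inequality to $x-x'$ and use $(x_i-x_i')(s_i-s_i')\le x_is_i+x_i's_i'$. □

**Lemma 3.2.** *An iterate in $\mathcal N$ has the following properties.*

(i) *$\tau\le e$, $e^T\tau\le m$, $\rho\le2e$ and $g\le9pe$.*

(ii) *If $i\in J$, then $\Lambda v_i\le\mu(12\tau_i+2^{-p})$.*

(iii) *If $i$ is active, then either $v_i\le2^{-p}\mu$, or $s_i\le2t_i$ and $v_i\le12\mu\tau_i$.*

(iv) *$c\le9pe$, $d\le pe$ and $\mu hs^2\le v\delta$. In Algorithm 1 the active set is $J$, and $e\le\delta\le9pe$. In Algorithm 2, $d\le2ps/(s+t)$.*

**Proof.** The bounds on $\tau$ follow from $H\preceq I$. In both algorithms $x\le\mu h(s+t)$ and $ht^2\le2\tau$. Hence

$$s_i\le2t_i\quad\Longrightarrow\quad v_i\le3\mu h_is_it_i\le6\mu\tau_is_i/t_i.\tag{10}$$

If $\rho_i>2$, then (10) gives $\Lambda v_i\le3\mu$, so $b_i\ge\exp(3p)/3>2$. This is impossible, and (i) follows.

Let $i\in J$. If $\rho_i\le1/2$, then $\Lambda v_i\le\mu\exp(-3p/4)\le2^{-p}\mu$. Otherwise $s_i<2t_i/\Lambda$, and (10) gives $\Lambda v_i\le12\mu\tau_i$. This proves (ii), and also (iii) for $i\in J$. Every other active index has $s_i<t_i$, so (10) applies to it.

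In Algorithm 1 we have $\tau_i=v_i\rho_i^2/\mu\le1$. Thus $s_i<t_i$ implies $b_i>1$, and the active set is $J$. The rest of (iv) follows from (i) and the definitions of $c$ and $d$. □

Call a step *regular* if $\|u\|_\infty\le1/2$, $\|w\|_\infty\le1/(2p)$ and $t^+\ge t/2$. Lemmas 3.3–3.7 assume the induction hypothesis

$$(\mathrm H_k)\qquad\text{the iterates }0,\dots,k\text{ lie in }\mathcal N,\text{ and the steps between them are regular.}$$

Put $\bar\mu_j=\mu_{\max\{j,k_0\}}$. This sequence is nonincreasing, $\bar\mu_0=(x^0)^Ts^0$, and $\mu_j\le\bar\mu_j$.

**Lemma 3.3.** *Let $j\le k$, and let $i$ be passive in iterations $j,\dots,k$. Then*
$$v_i^k\le p\,(\bar\mu_k/\bar\mu_j)^2\,v_i^j.$$
*If $s_i^l\ge4s_i^j$ for some $j\le l\le k$, then the right side can be multiplied by $2^{1-p}$.*

**Proof.** We drop the index $i$ and consider
$$\Gamma=\frac{x\bar s^2}{\bar s-s}=\frac{(1+d)^2}{d}\,v\in[4v,4pv].$$
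In a step $j'$ with $j\le j'<k$ we have $u=-d(w+\alpha\theta_{j'})$, $d\ge1$ and $|dw|\le1/2$. Therefore
$$x^+\le x(1-dw)(1-\alpha\theta_{j'}/2)\le x(1-dw)(\bar\mu_{j'+1}/\bar\mu_{j'})^2,\qquad\bar s-s^+=(\bar s-s)(1-dw).$$
So, before $\bar s$ is updated, the step multiplies $\Gamma$ by at most $(\bar\mu_{j'+1}/\bar\mu_{j'})^2$.

At the new point,
$$\frac{\partial\log\Gamma}{\partial\log\bar s}=1-\frac{s^+}{\bar s-s^+}.$$
This is nonnegative for $\bar s\ge2s^+$, and it is at most $1-p$ for $s^+<\bar s\le(1+1/p)s^+$. Hence the update of $\bar s$ multiplies $\Gamma$ by at most $\min\{1,(\bar s/\bar s^+)^{p-1}\}$. Multiplying these estimates gives
$$\Gamma^k\le(\bar\mu_k/\bar\mu_j)^2(\bar s^j/\bar s^l)^{p-1}\Gamma^j\qquad(j\le l\le k).$$
The first claim is the case $l=j$. The second follows because $s^l\ge4s^j$ implies $\bar s^l\ge2\bar s^j$. □

The next lemma bounds $x^Ts/\mu$ without any power of $K$.

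**Lemma 3.4.** *We have $v_i^k\lesssim p\bar\mu_k$ for all $i$. If $k\ge k_0$, then $(x^k)^Ts^k\lesssim p^2m\mu_k$.*

**Proof.** By Lemma 3.2, an index that is active in iteration $k$ has $v_i^k\le12\mu_k$. These indices contribute at most $(12m+1)\mu_k$ to $(x^k)^Ts^k$.

For any other $i$, let $j_i$ be the smallest $j$ such that $i$ is passive in iterations $j,\dots,k$. By Lemma 3.3, the indices with $j_i=0$ contribute at most $p\bar\mu_k$ in total. If $j=j_i>0$, then $i$ is active in iteration $j-1$. Lemma 3.2(iii) and regularity give

$$v_i^j\lesssim2^{-p}\mu_j,\qquad\text{or}\qquad s_i^j\le6t_i^j\ \text{ and }\ v_i^j\lesssim\mu_j.\tag{11}$$

Lemma 3.3 now yields $v_i^k\lesssim p\bar\mu_k^2/\bar\mu_j\le p\bar\mu_k$. This proves the first claim, which also holds for all earlier iterates.

Let $k\ge k_0$, and let $P$ be the set of indices with $j_i>0$ and $v_i^k\ge\mu_k/n$. It remains to bound $\sum_{i\in P}v_i^k$. For $i\in P$, an estimate $v_i^k\lesssim p2^{-p}\mu_k$ is impossible. Hence (11) and Lemma 3.3 show that

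$$\bar\mu_{j_i}\lesssim np\mu_k,\qquad s_i^{j_i}\le6t_i^{j_i},\qquad s_i^l\le4s_i^{j_i}\quad(j_i\le l\le k).\tag{12}$$

Define
$$\hat h_i=\frac{v_i^k}{\mu_k(s_i^{j_i})^2},\qquad\hat G_l=\sum_{i\in P,\ j_i\le l}\hat h_iU_iU_i^T,\qquad A_l=\hat G_l+2^{-p}\hat G_k.$$
Fix $l\in\{j_i\mid i\in P\}$. We derive two lower bounds for the matrix $R_l$ of iteration $l$.

If $i\in P$ and $j_i\le l$, then $t_i^l\le s_i^l$. Lemma 3.3 gives $v_i^l/\mu_l\ge v_i^k/(p\mu_k)$. Together with (12), this yields
$$h_i^l\ge\frac{v_i^l}{2\mu_l(s_i^l)^2}\ge\frac{\hat h_i}{32p}.$$
Hence $R_l\succeq G(h^l)\succeq\hat G_l/(32p)$.

Next let $i\in P$ be arbitrary. Lemma 3.1(ii), the first claim and (12) give
$$x_i^ks_i^l\lesssim Knp\bar\mu_l\lesssim Kn^2p^2\mu_k\le Kn^3p^2x_i^ks_i^k.$$
Thus $s_i^l\lesssim Kn^3p^2s_i^{j_i}$. Since $U_i^TR_l^{-1}U_i\le8\Lambda^2(s_i^l)^2$, we obtain
$$\operatorname{tr}(R_l^{-1}\hat G_k)\le C\Lambda^2K^2n^7p^5\le2^p.$$
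Hence $R_l\succeq2^{-p}\hat G_k$. The two bounds together give $R_l\succeq A_l/(64p)$.

All the matrices $A_l$ have the range $\operatorname{span}\{U_i\mid i\in P\}$, and we take their inverses and determinants on this space. For $i\in P$ and $l=j_i$, (12) and $a\ge e/2$ imply
$$v_i^k/\mu_k=\hat h_i(s_i^l)^2\lesssim\hat h_iU_i^TR_l^{-1}U_i\lesssim p\,\hat h_iU_i^TA_l^{-1}U_i.$$
Summing, and applying $1-z\le-\log z$ to the eigenvalues of $A_l^{-1}A_{l-1}$, we get
$$\sum_{i\in P}\frac{v_i^k}{\mu_k}\lesssim p\sum_{l=1}^k\operatorname{tr}\big(A_l^{-1}(A_l-A_{l-1})\big)\le p\log\frac{\det A_k}{\det A_0}\le pm\log(1+2^p)\lesssim p^2m.\qquad\square$$

The next three lemmas concern the step taken from iterate $k$.

**Lemma 3.5.** *The solution of* (6) *satisfies*
$$\mathcal E\lesssim\eta^2,\qquad\|y\|\lesssim\zeta,\qquad\|Y\|_F\lesssim1,\qquad\operatorname{tr}(YHY)\lesssim\eta^2/\zeta^2,\tag{13}$$
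$$\|w\|_\infty+\|\phi\|_\infty\lesssim\frac1{\sigma^2p^3},\qquad\|u\|_\infty\lesssim\frac1{\sigma p},\tag{14}$$
$$\pi^T\phi\ge0,\qquad p^2\pi^T(w^2+\phi^2)\lesssim p^2+\pi^T\phi/\sigma.\tag{15}$$

**Proof.** By Lemma 3.2, every direction with $\Delta s=Wy$ satisfies

$$|\Delta s_i|\le\sqrt2\,t_i\|y\|,\qquad\|w\|_\infty\le3\Lambda\|y\|,\qquad y^THy\le\mathcal E.\tag{16}$$

The Cauchy–Schwarz inequality gives $f^2/\delta\le c\xi^2+\theta_k^2d$. Lemma 3.4 gives $\theta_k^2v^Td\lesssim\theta^2p^3m\mu=\mu\eta^2/K$. In Algorithm 2 the vector $c$ vanishes outside $J$, so Lemma 3.2(ii) gives
$$v^T(c\xi^2)\le\frac{9p\mu}\Lambda(12+n2^{-p}\Lambda^2)\nu^2\lesssim\frac{\mu\eta^2}K.$$
Thus, in both algorithms,

$$\sum_iv_if_i^2/\delta_i\lesssim\mu\eta^2/K.\tag{17}$$

We now construct a feasible point of (6) with objective value $O(1)$. For $\omega\in[-\frac12,\frac12]^n$, solve
$$M\Delta x=\Delta s,\qquad u+(\delta-\omega c)w=f.$$
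The coefficient $\delta-\omega c$ lies between $\delta/2$ and $3\delta/2$. By Lemma 3.1(i) and (17), the solution depends continuously on $\omega$ and has $\mathcal E\lesssim\eta^2$.

Multiply this solution by $\alpha=\zeta/\max\{\zeta,\|y\|\}$ in Algorithm 1, and by $\alpha=1$ in Algorithm 2. From now on $u,w,y$ refer to the scaled direction. It has $\mathcal E\lesssim\eta^2$ and $\|y\|\lesssim\zeta$. In Algorithm 2 the latter follows from (16), since $H=I$ and $\eta=\zeta$. By (16), $\sigma p^3\|w\|_\infty\lesssim1/\sigma$. Hence
$$\omega\longmapsto\sigma p^3w/g$$
maps the cube continuously into itself. By Brouwer's theorem it has a fixed point.

At the fixed point take $Y=yy^T/\zeta^2$. Then
$$\phi=\frac{\lambda p}{\Lambda^2\zeta^2}\,\frac{w^2}g=\sigma p^3\,\frac{w^2}g=\omega w.$$
So the scaled direction solves (5) for this pair $(\alpha,Y)$. Moreover, $9\phi\ge\sigma p^2w^2$ and $\phi^2\le w^2$. Either $\alpha=1$ or $\|y\|=\zeta$, so $\alpha+\operatorname{tr}Y\ge1$.

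Since $\pi^Tw^2\le9p\Phi\|w\|_\infty^2\le2^p$, some admissible $\chi$ satisfies $\chi\le1+\pi^Tw^2<2\chi$. With this $\chi$ all the constraints of (6) hold, and the last term of the objective is at most $4$. Finally, (16) gives $\operatorname{tr}(TYTY)=(y^TTy/\zeta^2)^2\lesssim1$.

The optimal value of (6) is therefore $O(1)$, and so is each of its four nonnegative terms at the optimum. This gives (13), because $\operatorname{tr}(TYTY)\ge\|Y\|_F^2+(\zeta/\eta)^2\operatorname{tr}(YHY)$. The bound $\pi^T(w^2+\phi^2)\lesssim\chi$ and the first constraint give (15).

The bound on $w$ in (14) follows from (16). Also $|\phi_i|\le\lambda(2p\rho_i^2/g_i)\|Y\|_F\lesssim\lambda$. The bound on $u$ now follows from (5), Lemma 3.2(iv), $\theta\le\zeta$ and $\|\xi\|_\infty\le1/(\sigma p^2)$. □

The fixed point is needed only in the proof. The algorithms solve (6).

**Lemma 3.6.** *In Algorithm 1 the step is regular, $H^+\preceq I$, $\Phi^+\le\Phi+O(n+p^3)$, and*
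$$\log\det R^+-\log\det R\le\frac\lambda2\Big(\alpha-\frac12\Big).\tag{18}$$

**Proof.** The last four terms of $F$ in (8) are positive semidefinite. We claim that each has trace $O(\lambda/\sigma)$. For the first three, (13) gives
$$\operatorname{tr}Z^2\lesssim\lambda^2,\qquad m\lambda'=\frac\lambda\sigma,\qquad\frac{\operatorname{tr}(ZHZ)}{\lambda'}\lesssim\frac{\lambda\sigma m\eta^2}{\zeta^2}\le\frac\lambda\sigma.$$
For the fourth, use $\tau\le4v/\mu$, $e\le\delta\le9pe$ and the Cauchy–Schwarz inequality:
$$\sum_i\tau_i\Big|\frac{h_i^+}{h_i}-1\Big|\lesssim\sum_i\tau_i(|u_i|+|w_i|+\theta)\lesssim\sqrt{pm\mathcal E}+m\theta\lesssim\frac\lambda\sigma.$$

Since $\|Z\|\le1/2$, it follows that $(I+Z)^{-1}\preceq I-Z+2Z^2\preceq F\preceq4I$. As $(t_i^+)^2=W_i^TF^{-1}W_i$, we obtain

$$\frac{t_i^2}4\le(t_i^+)^2\le t_i^2+W_i^TZW_i=t_i^2+\frac{g_i\phi_i}{2p}s_i^2.\tag{19}$$

Together with (14), this shows that the step is regular. Also
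$$\log\det F\le\operatorname{tr}(F-I)\le-\frac\lambda2\operatorname{tr}Y+O(\lambda/\sigma),$$
and $\operatorname{tr}Y\ge1-\alpha$ gives (18).

For $z\in\mathbb R^m$, the inequalities $0\preceq H\preceq I$ imply
$$z^TZz=z^T(I-H)Zz+z^THZz\le z^T(I-H)z+z^TZ^2z+\lambda'z^Tz+z^TZHZz/\lambda'.$$
Hence $F\succeq H+W^T\operatorname{diag}(|h^+-h|)W\succeq W^T\operatorname{diag}(h^+)W$. This is equivalent to $H^+\preceq I$.

It remains to estimate $\Phi^+$, where $a^+=a=e$. From $\mu^+\le\mu$ and (19),
$$\log\frac{b_i^+}{b_i}\le-u_i-g_iw_i+\frac{g_i\phi_i}2+C\big(u_i^2+g_i(w_i^2+\phi_i^2)\big).$$
By (14), the right side is $O(1/(\sigma p))$ in absolute value. Thus $(b_i^+)^p\le2$ for $i\notin J$. For $i\in J$ we have $u_i=g_i(\phi_i-w_i)$, so the linear part equals $-g_i\phi_i/2$. Using $\exp z\le1+z+z^2$ for $|z|\le1$, we get
$$\Phi^+\le\Phi+2n-\frac p2\pi^T\phi+Cp^3\pi^T(w^2+\phi^2).$$
The claim now follows from (15). □

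Inequality (18) says that a short predictor step forces $\det R$ to decrease. Algorithm 2 always takes the full step, and it uses the centering term $\xi$ to stay in $\mathcal N$.

**Lemma 3.7.** *In Algorithm 2 the step is regular, $a^+\ge e/2$, and $\Phi^+\le\Phi+O(n+p^3)$.*

**Proof.** Since $H=I$, the matrix $Q$ is nonnegative with row sums $1$, and $\tau^TQ=\tau^T$. By Jensen's inequality, $(Qz)^2\le Qz^2$ and $N(Qz)\le N(z)$. In particular, $N^*(\psi)\le N^*(a^p)$. Also $N^*(\bar b)\le N^*(\pi)$, since $0\le\bar b\le\pi$.

The number $\ell_i(\tilde h)$ is the maximum of $z_i^2/\sum_j\tilde h_jz_j^2$ over nonzero $z$ in the range of $U$. Every such $z$ satisfies $z_i=\sum_jh_j(W_i^TW_j)z_j$. The Cauchy–Schwarz inequality therefore gives

$$\ell_i(\tilde h)\le\ell_i(h)\sum_jQ_{ij}h_j/\tilde h_j.\tag{20}$$

Let $\tilde a,\tilde b,\tilde\Phi$ be the values of $a,b,\Phi$ at $(x^+,s^+,\mu^+,\tilde t)$, and put $\hat w=\Delta s/(s+t)$. Then $h/\tilde h\le\exp(\theta)(e+\hat w+\beta)/(e+u)$. From (20) and the definition of $b$ we obtain, componentwise,
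$$\begin{aligned}\log(\tilde a/a)&\le-2\beta+Q(\theta e+\hat w+\beta-u)+\beta^2+CQ(\theta^2e+\hat w^2+\beta^2+u^2),\\ \log(\tilde b/b)&\le\theta e-u+g(\beta-w)+C\big(u^2+g(w^2+\beta^2)\big).\end{aligned}$$
By (14) and $\|\beta\|_\infty\le1/(\sigma p^2)$, both right sides are $O(1/(\sigma p))$ in absolute value. Exponentiating as in Lemma 3.6 gives $\tilde\Phi\le\Phi+2n+p(D_1+CD_2)$, where
$$\begin{aligned}D_1&=-2(a^p)^T\beta+\psi^T(\hat w+\beta)+(\psi+\bar b)^T(\theta e-u)+\pi^T(\beta-w),\\ D_2&=p\big[(a^p)^T\beta^2+\psi^T(\hat w^2+\beta^2)+(\psi+\bar b)^T(\theta^2e+u^2)\big]+p^2\pi^T(w^2+\beta^2).\end{aligned}$$

Write $u=c(\xi+\phi-w)-u'$ with $u'=d(w+\theta_ke)$. We have $\tau\hat w^2\le2h(\Delta s)^2$ and $\sum_ih_i(\Delta s_i)^2=\|y\|^2\le\mathcal E$. With (16), this gives $N(\hat w)\lesssim\eta$. Moreover $N(\theta e)\le\eta$ and $|dw|\le2p|\hat w|$. Hence

$$N(\hat w)+N(\theta e)+N(u')\lesssim p\eta=\nu/\sigma.\tag{21}$$

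Put $\Omega=N^*(a^p)+N^*(\pi)$. The identity $(\psi+\bar b)c=\pi$ cancels the term $\pi^Tw$ in $D_1$. By the choice of $\xi$ and $\beta$, and by (21),
$$\begin{aligned}D_1&=-2(a^p)^T\beta+\psi^T(\hat w+\beta)+(\psi+\bar b)^T(\theta e+u')+\pi^T(\beta-\xi-\phi)\\&\le-\frac\nu2\Omega+\frac{C\nu}\sigma\Omega-\pi^T\phi.\end{aligned}$$
To estimate $D_2$, use $(\psi+\bar b)c^2\le9p\pi$, $N(z^2)\le\Lambda N(z)^2$ and $p^2\Lambda\nu\le1/\sigma$. They give

$$D_2\lesssim p^2\Lambda\nu^2\Omega+p^2\pi^T(w^2+\phi^2)\le\frac\nu\sigma\Omega+p^2\pi^T(w^2+\phi^2).\tag{22}$$

By (15), $D_1+CD_2\le O(p^2)$. Thus $\tilde\Phi\le\Phi+O(n+p^3)$.

Finally, consider the minimum in (9). Since $\tilde h\le1.1h$ and $\tilde t\le1.1t$, we have $\tilde a\ge e/4$. Hence $t^+\ge\tilde t/2\ge t/2$, and the step is regular. It follows that $\tilde h\le h^+\le2\tilde h$, so $\ell(\tilde h)/2\le\ell(h^+)\le\ell(\tilde h)$. This yields $1/2\le a_i^+\le\max\{1,\tilde a_i\}$. As $b^+\le\tilde b$, we conclude that $\Phi^+\le\tilde\Phi+n$. □

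We can now prove the main result.

**Theorem 3.1.** *Let $M$ be a $P_*(\kappa)$ matrix of rank $r\ge1$, let $(x^0,s^0)\in\mathcal N_\infty^-(\gamma)$, and let $L$ and $p=O(\log((1+\kappa)nL/\gamma))$ be as in Section 2. Algorithms 1 and 2 return a point of $\mathcal F^0$ with $x^Ts\le\epsilon$ within*
$$O\big(\sqrt{1+\kappa}\;r\,p^6(p+L)\big)\qquad\text{and}\qquad O\big((1+\kappa)^{3/2}\sqrt r\,p^{15/2}(p+L)\big)$$
*iterations, respectively.*

**Proof.** We first check the starting point, using $\ell_i(h)\le1/h_i$. In Algorithm 1 we have $H=(\gamma/2n)I$ and $\rho_i^2\le\gamma\mu_0/(2nv_i)\le1/2$. Hence $b_i\le(n/\gamma)\exp(-p/2)\le1$. In Algorithm 2 we have $\mu_0\le v_i/2$, so $t\le s$. This gives $e/2\le a\le e$ and $b\le e$. In both cases $(\mathrm H_0)$ holds and $\Phi\le2n$.

By Lemmas 3.6 and 3.7, a step taken under $(\mathrm H_k)$ is regular, preserves the first three conditions of (3), and increases $\Phi$ by at most $O(n+p^3)$. So $(\mathrm H_k)$ holds for all $k\le2^{p/2}$. By Lemma 3.4,

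$$(x^k)^Ts^k\le2^{p/2}\mu_k\qquad(k_0\le k\le2^{p/2}).\tag{23}$$

Consider Algorithm 1. Lemmas 3.1(ii) and 3.4 give $x_i^0s_i^k\lesssim Knp\mu_0$, and hence $s_i^k\lesssim(Kn^2p/\gamma)s_i^0$. Since $h_i^0\le(s_i^0)^{-2}$ and $t^k\le2s^k$,
$$\operatorname{tr}(R_k^{-1}R_0)\le\frac{8n}\gamma\sum_i(s_i^k/s_i^0)^2\le2^p.$$
Thus $\log\det R_k-\log\det R_0\ge-mp$. Summing (18), we find
$$\sum_{j<k}\alpha_j\ge\frac k2-\frac{2mp}\lambda.$$
Since $\theta mp/\lambda\le1$, it follows that $\mu_k\le(x^0)^Ts^0\exp(1/2-k\theta/8)$. By (23), the algorithm stops within $\lceil8(p+L)/\theta\rceil$ iterations, where $1/\theta=\sigma^4\sqrt K\,mp^6$.

In Algorithm 2 we have $\mu_k=(x^0)^Ts^0\exp(-(k-k_0)\theta/4)$ for $k\ge k_0$. By (23), it stops within $k_0+\lceil4(p+L)/\theta\rceil$ iterations. Here $k_0\lesssim p/\theta$ and $1/\theta=\sigma^4K^{3/2}\sqrt m\,p^{15/2}$.

Both counts are below $2^{p/2}$, so (23) applies throughout. Since $m\le2r$ and $\sigma$ is an absolute constant, the stated bounds follow. □

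The least squares problem can be omitted from Algorithm 2 at the cost of a factor $\tilde O(\sqrt{1+\kappa})$.

**Corollary 3.1.** *Under the assumptions of Theorem 3.1, run Algorithm 2 with $\eta=\zeta/\sqrt\Lambda$, and take $\alpha=1$, $Y=0$ instead of solving* (6). *Each iteration then solves one Newton system, and $x^Ts\le\epsilon$ is reached within $O((1+\kappa)^2\sqrt r\,p^9(p+L))$ iterations.*

**Proof.** Lemmas 3.1–3.4 and the estimates (16) and (17) are unchanged. They give $\|y\|^2\le\mathcal E\lesssim\eta^2$, and hence (14). The proof of Lemma 3.7 uses (15) only to bound the last term of (22), which we now estimate directly.

Since $\tau\le2ht^2\le4\Lambda v/\mu$, we have $\sum_i\tau_ic_i^2w_i^2\lesssim p\Lambda\eta^2$. Also $\|cw\|_\infty/\Lambda\lesssim p\eta$. Thus $N(cw)\lesssim\sqrt{p\Lambda}\,\eta$, and
$$p^2\pi^Tw^2=p^2(\psi+\bar b)^T(cw^2)\le p^2\Omega\|w\|_\infty N(cw)\lesssim p^{5/2}\Lambda^{3/2}\eta^2\Omega\le\frac\nu\sigma\Omega.$$
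So Lemma 3.7 still holds, and the proof of Theorem 3.1 applies with $1/\theta=\sigma^5K^2\sqrt m\,p^9$. □

## 4. Comparison of the bounds

The constants above were chosen to simplify the proofs, and we report no computational experiments. The following example compares the worst-case guarantees.

**Example 4.1.** Let $M=DBB^T$, where $B\in\mathbb R^{n\times r}$ has full column rank and $D$ is diagonal with entries in $[1,1+4\kappa]$. Since $\sum_ix_i(Mx)_i/D_{ii}\ge0$ for all $x$, this is a $P_*(\kappa)$ matrix of rank $r$. Table 1 lists the bounds for three choices of the parameters. The same entries apply to every $P_*(\kappa)$ matrix of that rank.

Table 1: Iteration bounds, without $L$ and logarithmic factors

| $1+\kappa$ | $r$ | stated in [4] | [9] | Algorithm 1 | Algorithm 2 |
|---|---|---|---|---|---|
| $n^{0.1}$ | $n^{0.5}$ | $n^{1.1}$ | $n^{0.6}$ | $n^{0.55}$ | $n^{0.4}$ |
| $n$ | $n^{0.25}$ | $n^2$ | $n^{1.5}$ | $n^{0.75}$ | $n^{1.625}$ |
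| $n^2$ | $O(1)$ | $n^3$ | $n^{2.125}$ | $n$ | $n^3$ |

Apart from logarithms, Algorithm 1 has the better bound when $1+\kappa\ge\sqrt r$, and Algorithm 2 has the better bound otherwise.

## 5. Concluding remarks

Given $\kappa$ and a point of $\mathcal N_\infty^-(\gamma)$, a $P_*(\kappa)$ LCP of rank $r$ can be solved to accuracy $\epsilon$ in $\tilde O(\sqrt{(1+\kappa)r}\,\min\{\sqrt r,1+\kappa\}\,L)$ iterations. In particular, the square root dependence on $1+\kappa$ obtained in [9] is compatible, up to logarithms, with a polylogarithmic dependence on $n$. For small $r$ the corrector costs more than one Newton system, and Corollary 3.1 avoids this cost with a weaker bound. We have not proved a bound $\tilde O(\sqrt{(1+\kappa)r}\,L)$, which would imply both parts of Theorem 3.1 up to logarithmic factors.
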